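# A SHORT PROOF OF THE HUANG–PAO THEOREM FOR FINITE MIXTURES OF DISTRIBUTIONS, WITH CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Huang–Pao estimator of finite mixing probabilities is the projection onto a simplex of a mean of bounded random vectors. From this we obtain a short proof of its strong consistency, asymptotic normality and rate of convergence. We assume identifiable components that are square integrable against the weight, a bounded mixture density, and Nadaraya's conditions on the kernel and the bandwidth $h$. The original statements on normality and rate are false as printed, and we prove them in corrected form. Normality holds in the free coordinates, at interior points, after centring at the bias. The bias is $O(h^2)$ under a smoothness condition and a second-order kernel. Examples show why the corrections are needed.

*Key words:* mixing probabilities, kernel density estimate, projection, strong consistency, asymptotic normality, rate of convergence.

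**0. Introduction.** Minimum distance estimation of the weights of a mixture with known components has a long history. Choi and Bulgren [3] used distribution functions, and Titterington [11] used density estimates. Huang and Pao [6] minimized a weighted squared distance from a kernel estimate. Their Main Theorem asserts (i) strong consistency, (ii) asymptotic normality, and (iii) the almost sure rate $O(Vh^{-1}n^{-1/2}\log n+h^2)$, where $V$ is the variation of the kernel. Their proof, the only one known to us, treats the three parts separately. It draws on Nadaraya's uniform convergence theorem [8], a theorem of Robbins [9] on mixing distributions, a Taylor expansion of the estimating equations, and a rate theorem of Schuster [10].

None of these four tools is needed. After completing a square, one has only to study a mean of independent vectors of size $O(V/h)$. Hoeffding's inequality then gives consistency and the rate, and the same size bound makes Lindeberg's condition trivial.

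Part (i) is proved below without its continuity hypotheses. Parts (ii) and (iii) cannot be proved literally, because they are false as printed. In (ii) one must drop a redundant coordinate, exclude the boundary of the simplex, and account for the bias. We give the exact condition under which the bias can be ignored. In (iii) the term $h^2$ needs smoothness. We give a bound that holds without smoothness, and recover the printed one, with $\sqrt{\log n}$ for $\log n$, under condition (S) below. The counterexamples are in Section 3.

The ingredients have been used before. Estimating weights by functions dual to the component densities goes back to Robbins [9], and the $L^2$ projection onto a mixture family is described in [2, Theorem 4.4]. The closest argument is that of Dussap, Blanchard and Chérief-Abdellatif [4]. They view a related estimator as a projection and obtain a finite-sample error bound for a fixed bounded feature map. Writing the bias of a linear functional as the bias of a convolution is a known device; see [7, Section 5.1]. Our lower bound for the variance is the Cramér–Rao argument. What this note adds is their combination into a proof of all three parts, and the corrections.

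**1. The estimator as a projection.** Let $f_1,\dots,f_k$, $k\ge2$, be known densities on the line. For a probability vector $G=(g_1,\dots,g_k)$ put $f_G=\sum g_if_i$. The observations $X_1,X_2,\dots$ are independent with density $f=f_{G_0}$. The estimator $\hat G_n$ is the probability vector that minimizes

$$
S_n(G)=\int (f_G-\hat f_n)^2w,\qquad \hat f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big). \tag{1.1}
$$

We assume the following throughout.

(A1) Distinct $G$ give distinct distributions, and $f$ is bounded.

(A2) $w>0$, $\int w<\infty$, and $\int f_i^2w<\infty$ for each $i$.

(A3) $K$ is a density with total variation $V<\infty$. Also $h=h_n\to0$, and $\sum_n e^{-\gamma nh^2}<\infty$ for every $\gamma>0$.

These assumptions add nothing to [6]. There $\hat f_n$ is taken to be consistent according to [8], whose hypotheses are (A3) and the uniform continuity of $f$, which implies boundedness. The integrals $\int f_i^2w$ are entries of the matrix $A$ of [6].

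Let $p=k-1$. Write $g,g_0,\hat g_n$ for the columns formed by the first $p$ coordinates of $G,G_0,\hat G_n$. They lie in $D=\{g: g_i\ge0,\ \sum_{i\le p} g_i\le1\}$. Put

$$
q=(f_1-f_k,\dots,f_p-f_k)^\top,\qquad B=\int qq^\top w,
$$

so that $f_G=f_k+g^\top q$. The matrix $B$ is positive definite. Indeed, if $u^\top Bu=0$ then $u^\top q=0$ a.e., so an interior point $g$ and a nearby point $g+\varepsilon u$ give the same mixture, and $u=0$ by (A1).

Define

$$
\psi=wB^{-1}q,\qquad \psi_h(y)=\int\psi(x)\,\frac1hK\Big(\frac{x-y}h\Big)dx=\int\psi(y+hz)K(z)\,dz .
$$

Then $\int\psi q^\top=I$, and $M=\int|\psi|$ is finite by (A2) and the Schwarz inequality. We need two facts about $\psi_h$:

$$
\sup|\psi_h|\le \frac{MV}{h},\qquad \int|\psi_h-\psi|\to0. \tag{1.2}
$$

The first holds because $K\le V$, as $\inf K=0$. The second follows from the continuity of translation in $L^1$ and dominated convergence in $z$.

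Now put $\tilde g_n=\int\psi\,(\hat f_n-f_k)$ and $\|u\|^2=u^\top Bu$. Completing the square in (1.1) gives

$$
S_n(G)=\|g-\tilde g_n\|^2+\text{a term free of } g .
$$

So $\hat g_n$ is the unique point of $D$ nearest to $\tilde g_n$ in this norm. In particular $\|\hat g_n-\tilde g_n\|\le\|g_0-\tilde g_n\|$. By the triangle inequality and the equivalence of norms, there is a constant $C$ such that

$$
|\hat G_n-G_0|\le C\,|\tilde g_n-g_0|,\qquad\text{and}\qquad \hat g_n=\tilde g_n\ \text{ whenever }\ \tilde g_n\in D. \tag{1.3}
$$

Finally, $g_0=\int\psi\,(f-f_k)$ because $\int\psi q^\top=I$. Hence

$$
\tilde g_n-g_0=\int\psi\,(\hat f_n-f)=U_n+\beta_n, \tag{1.4}
$$

where

$$
U_n=\frac1n\sum_{j=1}^n\xi_{nj},\qquad \xi_{nj}=\psi_h(X_j)-E\psi_h(X_j),\qquad \beta_n=\int(\psi_h-\psi)f .
$$

**2. Asymptotic properties of the estimator.** Define

$$
\Sigma_n=\operatorname{Cov}\psi_h(X_1)=B^{-1}\Sigma_n^*B^{-1},\qquad
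\Sigma_n^*=\operatorname{Cov}\int\frac1hK\Big(\frac{x-X_1}{h}\Big)q(x)w(x)\,dx .
$$

This is the matrix in the proof of part (ii) of [6], written in the free coordinates. The following condition is assumed only where it is named.

(S) $\int zK(z)\,dz=0$ and $\int z^2K(z)\,dz<\infty$. The density $f$ is Lipschitz, and either $f'$ is Lipschitz or every $f_iw$ has bounded variation.

For example, (S) holds for normal components with a normal kernel, whatever the weight.

MAIN THEOREM. *Assume* (A1)–(A3).

(i) (*Consistency*) $\hat G_n\to G_0$ *with probability one.*

(ii) (*Asymptotic normality*) *If every coordinate of $G_0$ is positive, then $\Sigma_n$ is nonsingular for large $n$, and*

$$
\sqrt n\,\Sigma_n^{-1/2}(\hat g_n-g_0-\beta_n)\xrightarrow{\ \mathscr L\ }N(0,I_p).
$$

*The term $\beta_n$ may be omitted if and only if $\sqrt n\,\Sigma_n^{-1/2}\beta_n\to0$, and in particular if $\sqrt n\,\beta_n\to0$.*

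(iii) (*Rate of convergence*) *With probability one,*

$$
|\hat G_n-G_0|=O\Big(\frac Vh\sqrt{\frac{\log n}{n}}+|\beta_n|\Big).
$$

*Under* (S), $\beta_n=O(h^2)$. *In that case $h=n^{-1/6}$ gives the rate $O(n^{-1/3}\sqrt{\log n})$, and $\beta_n$ may be omitted in* (ii) *whenever $nh^4\to0$.*

We use two classical results.

*Hoeffding's inequality* [5]. The mean of $n$ independent variables with values in $[-a,a]$ differs from its expectation by $t$ or more with probability at most $2e^{-nt^2/(2a^2)}$.

*Lindeberg's theorem, bounded case* [1, Theorems 27.2 and 29.4]. For each $n$, let $\eta_{n1},\dots,\eta_{nn}$ be independent centred vectors whose covariance matrices add up to $I$. If $|\eta_{nj}|\le c_n$ for constants $c_n\to0$, then $\sum_j\eta_{nj}$ converges in law to $N(0,I)$.

**Proof of the Main Theorem.** (i) By (1.2) and Hoeffding's inequality in each coordinate,

$$
P(|U_n|\ge\varepsilon)\le 2p\exp\Big(-\frac{nh^2\varepsilon^2}{2pM^2V^2}\Big). \tag{2.1}
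$$

For fixed $\varepsilon>0$ this is summable by (A3), so $U_n\to0$ almost surely by the Borel–Cantelli lemma. Also $\beta_n\to0$, by (1.2) and the boundedness of $f$. Now apply (1.4) and (1.3).

(ii) We have just seen that $\tilde g_n\to g_0$ almost surely, and $g_0$ is interior to $D$. So by (1.3) and (1.4), with probability one,

$$
\hat g_n-g_0-\beta_n=U_n\quad\text{for all large } n. \tag{2.2}
$$

Since $0\le f_i\le f/g_{0i}$, there is a constant $L$ with $|q|\le Lf$. In particular $q$ is bounded, and (1.2) gives $\int\psi_hq^\top\to I$. Also $\int q=0$. Hence, for all large $n$ and all unit vectors $u$,

$$
\frac12\le\int u^\top\big(\psi_h-E\psi_h(X_1)\big)\,(u^\top q)\le L\,E|u^\top\xi_{n1}|\le L\,(u^\top\Sigma_nu)^{1/2}.
$$

Thus $\Sigma_n$ is nonsingular, and $\Sigma_n^{-1/2}$ has operator norm at most $2L$.

The vectors $\eta_{nj}=n^{-1/2}\Sigma_n^{-1/2}\xi_{nj}$ are independent and centred, and their covariance matrices add up to $I$. By (1.2) they are bounded by $4LMV/(h\sqrt n)$, which tends to $0$ because (A3) forces $nh^2\to\infty$. Lindeberg's theorem and (2.2) give the stated limit.

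Omitting $\beta_n$ shifts the sequence by the constants $\sqrt n\,\Sigma_n^{-1/2}\beta_n$. Such a shift preserves the limit law exactly when the constants tend to $0$. They do so if $\sqrt n\,\beta_n\to0$, since $\Sigma_n^{-1/2}$ is bounded.

(iii) Take $\varepsilon=2MVh^{-1}\sqrt{p\log n/n}$ in (2.1). The right side becomes $2pn^{-2}$, so with probability one

$$
U_n=O\big(Vh^{-1}\sqrt{\log n/n}\,\big). \tag{2.3}
$$

With (1.3) and (1.4) this proves the first assertion.

For the bias, put $m(t)=\int\psi(x)f(x-t)\,dx$. By Fubini's theorem,

$$
\beta_n=\int\big(m(hz)-m(0)\big)K(z)\,dz. \tag{2.4}
$$

Under (S), $f'$ exists a.e. and is bounded, and dominated convergence gives

$$
m'(t)=-\int\psi(x)f'(x-t)\,dx=-\int\psi(y+t)f'(y)\,dy .
$$

If $f'$ is Lipschitz, the first integral shows that $m'$ is Lipschitz. If the $f_iw$ have bounded variation, then so has $\psi$, whence $\int|\psi(y+t)-\psi(y+s)|\,dy\le \mathrm{const}\cdot|t-s|$, and the second integral shows the same. In both cases $|m(t)-m(0)-tm'(0)|\le \mathrm{const}\cdot t^2$. The linear term contributes nothing to (2.4), so $\beta_n=O(h^2)$. The last two assertions follow by substitution. ∎

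**3. Some counterexamples and a remark.** This section is not used in the proof. It accounts for the differences between the theorem above and the one printed in [6].

(a) *The dimension and the boundary.* Let $Z_n$ be random vectors with $a^\top Z_n\ge0$ for a fixed $a\ne0$. Then no invertible nonrandom matrices $\Lambda_n$ make $\Lambda_nZ_n$ converge in law to $N(0,I)$. For there are unit vectors $a_n$ with $a_n^\top\Lambda_nZ_n\ge0$. Along a subsequence on which $a_n$ converges, these nonnegative variables would converge to $N(0,1)$, which is impossible.

With $Z_n=\hat G_n-G_0$ and $a=(1,\dots,1)^\top$, this shows that the $k$-variate limit printed in [6] never holds. With $Z_n=\hat g_n-g_0$ and $a$ the inward normal to a facet of $D$ containing $g_0$, it shows that the $(k-1)$-variate version fails at every boundary point.

(b) *The bias.* Let $\varphi$ be a continuous density vanishing outside $[0,1]$. Take $f_1=\varphi$, $f_2=\varphi(\cdot-3)$ and $G_0=(2/3,1/3)$. Let $K$ be uniform on $[-1,1]$, and let $w$ be positive, integrable and equal to $1$ on $[0,4]$. For any bandwidth satisfying (A3), the hypotheses of [6] hold.

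Here $\psi=(f_1-f_2)/B$ is bounded, so $\Sigma_n$ is bounded above. It is bounded away from $0$ by the proof of (ii). For $|t|\le1$ we have $m(t)=(3B)^{-1}\int\varphi(x)\varphi(x-t)\,dx$. So for $h\le1$, (2.4) becomes

$$
\beta_n=-\frac1{6B}\int\rho(hz)K(z)\,dz,\qquad \rho(t)=\int\big(\varphi(x)-\varphi(x-t)\big)^2dx .
$$

First let $\varphi$ be infinitely differentiable on the line. Then $\rho(t)\sim t^2\int\varphi'^2$ as $t\to0$, so $|\beta_n|$ has exact order $h^2$. By (ii), the limit without $\beta_n$ holds if and only if $nh^4\to0$. It fails for $h=n^{-1/6}$ and for $h=n^{-1/4}$, the two bandwidths singled out in [6].

Next let $\varphi(x)$ be proportional to $(x(1-x))^{1/4}$ on $[0,1]$. The function $\rho$ is even, and for $0<t\le1/2$ we have $\rho(t)\ge\int_0^t\varphi^2\ge ct^{3/2}$ with $c>0$. So for $h=n^{-1/6}$, $|\beta_n|$ is at least a positive multiple of $n^{-1/4}$ for large $n$. By (2.2) and (2.3),

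$$
\liminf_{n\to\infty} n^{1/4}|\hat G_n-G_0|>0\quad\text{with probability one.}
$$

This contradicts the printed rate $O(n^{-1/3}\log n)$. Some condition such as (S) is therefore needed for the term $h^2$.

(c) *The unconstrained minimizer.* The proof in [6] sets all $k$ partial derivatives of $S_n$ equal to zero. This describes the minimizer $G_n^*$ of $S_n$ over $\mathbb R^k$, which in general differs from $\hat G_n$. Our argument covers it as well.

Take $q=(f_1,\dots,f_k)^\top$, so that $B$ is the matrix $A$ of [6], assumed nonsingular there. With $\psi$, $U_n$, $\beta_n$ and $\Sigma_n$ redefined accordingly, we have exactly

$$
G_n^*-G_0=\int\psi\,(\hat f_n-f)=U_n+\beta_n .
$$

So (i) and (iii) carry over. The $k$-variate form of (ii), with $\Sigma_n=A^{-1}\Sigma_n^*A^{-1}$, holds at every $G_0$ for which the least eigenvalue of $\Sigma_n$ stays away from $0$.

This is the case whenever $f>0$ everywhere. Otherwise, along a subsequence, there are unit vectors $u_n\to u$ with $\operatorname{Var}u_n^\top\psi_h(X_1)\to0$. By (1.2), $u_n^\top\psi_h(X_1)\to u^\top\psi(X_1)$ in mean, so $u^\top\psi$ is constant a.e. Being integrable on the line, it vanishes, which contradicts $\int\psi q^\top=I$.
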